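# Existence and Power of Halpern–Pearl Explanations: Complexity over Succinct Context Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiter and Lukasiewicz classified six problems about Halpern and Pearl's causal explanations when the possible contexts are listed explicitly. For succinctly represented context sets they classified two of the six, and suggested that deciding the existence of an explanation might reach $\Sigma_5^P$. We settle the other four. Under the original definition of causality, explanation existence is $\Sigma_5^P$-complete, and recognizing an $\alpha$-partial explanation is complete for $\Pi_4^P\wedge \mathrm{PP}^{\Sigma_2^P}$. The existence of an $\alpha$-partial explanation is $\mathrm{NP}^{\mathrm{PP}}$-complete, and computing explanatory power is $\mathrm{FP}^{\#\mathrm P[1]}$-complete. Probabilities are given by polynomial-time computable integer weights. Hardness holds even if all contexts are possible and equally likely, the event is primitive, and each variable has at most four values and four parents. We also classify all six problems for binary models and for the updated and modified definitions of causality. Finally, for any fixed bound of at least two on the number of listed contexts, explanation existence is $\mathrm P_\parallel^{\Sigma_2^P}$-complete under the original definition, but $\Sigma_3^P$-complete under the updated one.

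## 1 INTRODUCTION

A system that diagnoses faults or justifies its decisions must say why an event occurred, usually without knowing all the circumstances. Halpern and Pearl [9, 10] formalize this task in structural causal models. The agent's uncertainty is a set of *contexts*. An explanation is a minimal statement that is a weak cause of the event in every possible context in which it holds, and its truth must be uncertain to the agent.

The set of contexts is often too large to list.

**Example 1.1 (power lines)** A town is fed by $n\ge2$ lines. A background bit $U_i$ determines whether line $i$ is live ($A_i=U_i$), and the lights are on ($B=1$) iff some line is live. An agent who only sees the lights considers $2^n-1$ contexts possible. Each $A_i=1$ is an explanation of $B=1$.

Suppose she also knows that line 1 is live. The statement $A_1=1\wedge A_2=0$ is uncertain, and it is a weak cause whenever it holds. But minimizing it leaves $A_1=1$, which she already knows. So this statement contains no explanation.

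Eiter and Lukasiewicz [3, 4] showed that this conflict between minimality and uncertainty makes explanation existence $\Sigma_3^P$-complete for listed contexts. For context sets given by a membership test, they proved that recognizing explanations and partial explanations is $\Pi_4^P$-complete. In [3, Section 3.3] they call a rise of the existence problem to $\Sigma_5^P$ plausible. They also observe that $\alpha$-partial explanations involve model counting, and leave the resulting problems unclassified. We are not aware of a later solution. Our contributions are the following.

- We prove that explanation existence over succinct context sets is $\Sigma_5^P$-complete under the original definition of causality, and $\Sigma_4^P$-complete for binary models.
- We determine the complexity of the three remaining probabilistic problems.
- In the general case of the original definition, we obtain all six lower bounds for models given by constant-size tables, with all contexts possible and equally likely.
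- We extend the classification to the updated [10] and modified [7] definitions of causality, keeping the definition of explanation fixed.
- We show that the $\Sigma_3^P$-hardness in [3] requires unboundedly many contexts, unless the polynomial hierarchy collapses. Under the updated definition two contexts suffice.

## 2 PRELIMINARIES

Each variable has a finite domain. For a set $X$ of variables, $D(X)$ is the set of assignments to $X$. We write $x|Y$ for a restriction and $xy$ for a union of assignments.

### 2.1 CAUSAL MODELS

A *causal model* $M=(U,V,F)$ has exogenous variables $U$ and endogenous variables $V$. For each $Z\in V$, a function $F_Z$ computes $Z$ from its parents. The parent relation is acyclic, so a *context* $u\in D(U)$ determines a value $X(u)$ for every $X\subseteq V$. The model is *binary* if all endogenous variables have two values. In an input, domains are listed and functions are given by Boolean circuits.

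A *primitive event* has the form $Z=z$ with $Z\in V$, and an *event* is a Boolean combination of primitive events. We write $\phi(u)$ if the event $\phi$ holds under $u$. We write $\phi_x(u)$ if it holds after the functions of $X$ have been replaced by the constants $x$.

### 2.2 CAUSALITY

Under the *original* definition [9], which is the one used in [3], $X=x$ is a *weak cause* of $\phi$ under $u$ if:

**AC1.** $X(u)=x$ and $\phi(u)$.

**AC2.** There is a *witness* $(W,w,\bar x)$, with $W\subseteq V\setminus X$, $w\in D(W)$ and $\bar x\in D(X)$, such that

- (a) $\neg\phi_{\bar xw}(u)$, and
- (b) $\phi_{xw\hat z}(u)$ for all $\hat Z\subseteq V\setminus(X\cup W)$, where $\hat z=\hat Z(u)$.

We say that the variables in $\hat Z$ are *reset*. The *updated* definition [10] requires (b) with $w|W'$ in place of $w$, for every $W'\subseteq W$. The variables in $W\setminus W'$ are then *released*. The *modified* definition [7] drops (b) and requires $w=W(u)$.

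When $\phi$ is understood, we say that a set $T\subseteq V$ *causes at* $u$ if $T=T(u)$ is a weak cause of $\phi$ under $u$. The empty set causes nowhere.

**Theorem 2.1 (see [1, 2, 7])** Deciding whether $T$ causes at $u$ is in $\Sigma_2^P$ under the original and updated definitions. It is in NP under the original definition for binary models, and under the modified definition.

### 2.3 EXPLANATION

Let $\mathcal C\subseteq D(U)$. Call $X=x$ *adequate* for $\mathcal C$ if $X$ causes at every $u\in\mathcal C$ with $X(u)=x$. Following [9, 10], $X=x$ is an *explanation* of $\phi$ relative to $\mathcal C$ if:

**EX1.** $\phi(u)$ for all $u\in\mathcal C$.

**EX2.** $X=x$ is adequate for $\mathcal C$.

**EX3.** No proper restriction of $X=x$ is adequate for $\mathcal C$.

**EX4.** $X=x$ holds in some context of $\mathcal C$ and fails in another.

We use these conditions with each of the three definitions of causality. For their use with the modified definition, see also [13].

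### 2.4 PARTIAL EXPLANATION AND EXPLANATORY POWER

Assume EX1, and let $P$ be a distribution on $\mathcal C$. Partial explanations are defined through the largest subset of $\mathcal C$ relative to which $X=x$ is an explanation. Put
$$\mathcal C^*=\{u\in\mathcal C\mid X(u)\ne x\text{ or }X\text{ causes at }u\}.$$

**Lemma 2.2 (cf. [3, Lemma 4.3])** This largest subset exists iff $X=x$ is an explanation relative to $\mathcal C^*$, and then it equals $\mathcal C^*$.

**Proof.** A subset of $\mathcal C$ satisfies EX2 iff it is contained in $\mathcal C^*$. Conditions EX3 and EX4 are preserved when contexts are added. □

The *ratio* of $X=x$ is $P(\mathcal C^*\mid X=x)$, taken to be $0$ if $P(X=x)=0$. For $\alpha\in(0,1]$, we call $X=x$ an *$\alpha$-partial explanation* if it is an explanation relative to $\mathcal C^*$ and its ratio is at least $\alpha$. It is a *partial explanation* if this holds for some $\alpha>0$. Its ratio is then its *explanatory power*.

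### 2.5 COMPLEXITY CLASSES

For classes $\mathcal A$ and $\mathcal B$, let $\mathcal A\wedge\mathcal B=\{A\cap B\mid A\in\mathcal A,\ B\in\mathcal B\}$. Thus $D_k^P=\Sigma_k^P\wedge\Pi_k^P$. The class $\mathrm P_\parallel^{\mathcal A}$ is polynomial time with nonadaptive queries to $\mathcal A$.

A language is in $\mathrm{PP}^{\mathcal A}$ iff it has the form $\{z\mid g(z)>0\}$, where $g$ is a difference of two $\#\mathrm P^{\mathcal A}$ functions. Such differences are closed under sums and products [6]. The class $\mathrm{FP}^{\#\mathrm P[1]}$ consists of the functions computable in polynomial time with one $\#\mathrm P$ query.

Completeness refers to polynomial-time many-one reductions for languages, and to one-query (metric) reductions for functions. In particular, #SAT is $\mathrm{FP}^{\#\mathrm P[1]}$-complete.

A *$\Sigma_2$-formula* has the form $\exists d\,\forall e\,\psi$, and a *$\Sigma_1$-formula* has the form $\exists d\,\psi$. Here $\psi$ is propositional and may have free variables. We write $\Pr_y$ for probability over a uniform assignment to $y$. Besides the standard complete problems of the polynomial hierarchy, we use the following facts, for $k\in\{1,2\}$ and rational input thresholds $\theta\in(0,1]$.

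- **(C1)** Deciding $\Pr_y[\sigma(y)]\ge\theta$ for a $\Sigma_k$-formula $\sigma$ is $\mathrm{PP}^{\Sigma_k^P}$-complete [16, 17].
- **(C2)** Deciding whether some $a$ satisfies $\Pr_y[\sigma(a,y)]\ge\theta$, for propositional $\sigma$, is $\mathrm{NP}^{\mathrm{PP}}$-complete [12, 16, 17].
- **(C3)** $\#\mathrm P^{\Sigma_j^P}\subseteq\mathrm{FP}^{\#\mathrm P[1]}$ for every $j$ [15]. In particular, $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$.
- **(C4)** Let $\Phi_1,\dots,\Phi_{2n}$ be closed $\Sigma_k$-formulas whose true members form an initial segment. Deciding whether an odd number of them are true is $\mathrm P_\parallel^{\Sigma_k^P}$-hard [18].

## 3 OVERVIEW OF RESULTS

### 3.1 PROBLEM STATEMENTS

We study the six problems of [3]. Each input contains $M$, $\phi$, $\mathcal C$ and $X\subseteq V$. In the last four problems it also contains $P$, and EX1 is assumed.

**Explanation:** Given $x$, is $X=x$ an explanation?

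**Explanation Existence:** Is there an explanation $T=t$ with $T\subseteq X$?

**Partial Explanation:** Given $x$, is $X=x$ a partial explanation?

**$\alpha$-Partial Explanation:** Given $x$ and a rational $\alpha$, is $X=x$ an $\alpha$-partial explanation?

**$\alpha$-Partial Explanation Existence:** Given a rational $\alpha$, is there an $\alpha$-partial explanation $T=t$ with $T\subseteq X$?

**Explanatory Power:** Given a partial explanation $X=x$, compute its explanatory power.

Unless we say that it is listed, $\mathcal C$ is *succinct*, that is, given by a membership circuit. The distribution $P$ is proportional to a nonnegative integer weight $\omega(u)$, computed in binary by a circuit.

### 3.2 MAIN RESULTS

**Theorem 3.1** For succinct context sets, each problem is complete for the class shown in Table 1. All lower bounds hold for primitive $\phi$, $\mathcal C=D(U)$ and uniform $P$. Those for the original definition in the general case hold, in addition, when every variable has at most four values and at most four parents.

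*Table 1: Complexity over succinct context sets. The entries marked † are due to [3], apart from the added restrictions.*

| Problem | original, general | original, binary | updated, general or binary | modified, general or binary |
|---|---|---|---|---|
| Explanation | $\Pi_4^P$ † | $\Pi_3^P$ † | $\Pi_4^P$ | $D_2^P$ |
| Explanation Existence | $\Sigma_5^P$ | $\Sigma_4^P$ | $\Sigma_5^P$ | $\Sigma_3^P$ |
| Partial Explanation | $\Pi_4^P$ † | $\Pi_3^P$ † | $\Pi_4^P$ | $\Sigma_2^P$ |
| $\alpha$-Partial Explanation | $\Pi_4^P\wedge\mathrm{PP}^{\Sigma_2^P}$ | $\Pi_3^P\wedge\mathrm{PP}^{\mathrm{NP}}$ | $\Pi_4^P\wedge\mathrm{PP}^{\Sigma_2^P}$ | $\mathrm{PP}^{\mathrm{NP}}$ |
| $\alpha$-Partial Explanation Existence | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ |
| Explanatory Power | $\mathrm{FP}^{\#\mathrm P[1]}$ | $\mathrm{FP}^{\#\mathrm P[1]}$ | $\mathrm{FP}^{\#\mathrm P[1]}$ | $\mathrm{FP}^{\#\mathrm P[1]}$ |

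The five quantifier blocks of Explanation Existence range over a candidate, a restriction of it, a context, a witness, and the resets or releases in AC2(b).

### 3.3 FEW CONTEXTS

**Theorem 3.2** Fix $q\ge2$, and restrict Explanation Existence to listed sets of at most $q$ contexts.

(a) Under the original definition, the problem is $\mathrm P_\parallel^{\Sigma_2^P}$-complete. For binary models it is $\mathrm P_\parallel^{\mathrm{NP}}$-complete.

(b) Under the updated definition, it is $\Sigma_3^P$-complete, even for binary models.

### 3.4 IMPLICATIONS FOR COMPUTATION

Under the original definition, succinct Explanation Existence has no polynomial reduction to quantified formulas with four blocks, unless the polynomial hierarchy collapses. Bounding domains and in-degrees by four does not change this.

In [3], passing to binary models lowers every classified problem by one level. That pattern fails for the last two rows of Table 1, and for every row under the updated definition.

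On the positive side, with $q$ listed contexts and the original definition, an explanation can be found from $O(q|X|^q)$ independent weak-cause tests.

## 4 DERIVATION OF RESULTS

We first show how to build models with prescribed weak causes. The reductions then only have to describe families of sets.

### 4.1 PRESCRIBING WEAK CAUSES

A *frame* consists of binary exogenous variables $U$, binary variables $X=\{X_1,\dots,X_n\}$, and functions $f_i(u)$, each of which is the constant $0$ or one bit of $u$. A model is *over the frame* if its exogenous variables are $U$, its endogenous variables include $X$ and a variable $Y\notin X$, and
$$X_i(u)=f_i(u),\qquad Y(u)=1\qquad\text{for all }u.$$
In such a model, $\phi$ is always $Y=1$. Subsets of $X$ enter formulas as characteristic vectors, and elements of $X$ as singletons.

In the next three lemmas, the model is computed in polynomial time from the frame and the formula, and the equivalence holds for all $T\subseteq X$ and $u\in D(U)$. The proofs are in Appendix A.

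**Lemma 4.1 (original definition)** For every $\Sigma_k$-formula $R(u,p,Q)$ there is a model over the frame in which
$$T\text{ causes at }u\iff\exists p,Q\ \big(p\in T\subseteq Q\subseteq X\ \wedge\ R(u,p,Q)\big).\tag{1}$$
For $k=1$ the model is binary. For $k=2$ each variable has at most four values and four parents.

**Lemma 4.2 (updated definition)** For every $\Sigma_2$-formula $R(u,T)$ there is a binary model over the frame in which $T$ causes at $u$ iff $T\neq\emptyset$ and $R(u,T)$.

**Lemma 4.3 (modified definition)** For every $\Sigma_1$-formula $R(u,Q)$ there is a binary model over the frame in which $T$ causes at $u$ iff $R(u,Q)$ for some nonempty $Q\subseteq T$.

For $k=2$, the right side of (1) is itself a $\Sigma_2$-formula. So Lemma 4.2 provides (1) for the updated definition, in a binary model.

Sections 4.2–4.4 therefore treat the original and updated definitions together. There, $k=1$ for the original definition on binary models, and $k=2$ otherwise.

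### 4.2 THE BASIC CONSTRUCTION

Let $\rho(a,b,c)$ and $\sigma(a,y)$ be $\Sigma_k$-formulas, where $a,b,c,y$ are tuples of bits and $a$ is nonempty.

For each bit $a_j$ introduce a *pair* $\{A_j^0,A_j^1\}$ of variables, and for each bit $b_j$ a pair $\{B_j^0,B_j^1\}$. Let $L_A$ and $L_B$ be the unions of these two kinds of pairs, and let $L=L_A\cup L_B$. With one further variable $H$, put
$$X=L\cup\{H\},\qquad [a]=\{A_j^{a_j}\}_j,\qquad[b]=\{B_j^{b_j}\}_j,\qquad T_a=[a]\cup L_B\cup\{H\}.$$

Let $r$ be least with $2^r>|L|$, and let $\varepsilon=2^{-r}$. A context is a tuple $u=(h,z,c,y)$, with a bit $h$ and an *index* $z\in\{0,1\}^r$. In the frame, $H$ has the value $h$ and all variables in $L$ have the value $0$.

Fix one index $\star$ and a surjection from the other indices onto $L$. A context with $z\ne\star$ is *ordinary*, and the image $\ell\in L$ of $z$ is its *label*.

Let $R(u,p,Q)$ hold iff, for some $a$ and $b$, one of the following holds.

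- **(R1)** $u$ is ordinary, $p$ lies in the pair of its label, $Q=[a]\cup[b]\cup\{H\}$, and $\rho(a,b,c)$.
- **(R2)** $u$ is ordinary, $p$ lies in the pair of its label $\ell$, $Q=T_a$, and $h=1$. If $\ell\in L_B$, we also require $p=\ell$.
- **(R3)** $z=\star$, $p\in L$, $Q=T_a$, and either $h=0$ or $\sigma(a,y)$.

This is a $\Sigma_k$-formula of polynomial size. Take a model satisfying (1), with $\mathcal C=D(U)$ and $P$ uniform.

Let $\kappa_a$ be the conjunction over $T_a$ that assigns $1$ to $H$ and $0$ to all other variables. Let $\mathcal C_a$ consist of all contexts except those with $h=1$, $z=\star$ and $\neg\sigma(a,y)$.

**Lemma 4.4**

(i) For $\kappa_a$, the set $\mathcal C^*$ is $\mathcal C_a$, and the ratio is $1-\varepsilon+\varepsilon\Pr_y[\sigma(a,y)]$.

(ii) If $\forall c\,\rho(a,b,c)$, then $[a]\cup[b]$ causes at every $u\in\mathcal C_a$.

(iii) Let $T\subseteq X$. Suppose $T=t$ holds in some context and is adequate for a set containing all ordinary contexts. Then $T=t$ is some $\kappa_a$, or $T\cap L=[a]\cup[b]$ for some $a,b$ with $\forall c\,\rho(a,b,c)$.

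(iv) $\kappa_a$ is an explanation relative to $\mathcal C_a$ iff $\forall b\,\exists c\,\neg\rho(a,b,c)$.

**Proof.** (i) The conjunction $\kappa_a$ holds exactly when $h=1$. At an ordinary context with $h=1$, the set $T_a$ causes by (R2). At $z=\star$ only (R3) applies, and $T_a\subseteq T_{a'}$ forces $a'=a$. So at $h=1$ and $z=\star$, the set $T_a$ causes iff $\sigma(a,y)$.

(ii) The set $[a]\cup[b]$ meets every pair. Use (R1) at ordinary contexts and (R3) at the others.

(iii) Fix $h=1$ if $t$ assigns $1$ to $H$, and $h=0$ otherwise. Then $T=t$ holds in all contexts with this $h$, so $T$ causes at all the ordinary ones. Every label occurs, so $T$ meets every pair. Each admissible $Q$ contains just one member of each pair in $L_A$. Hence $T\cap L_A=[a]$ for some $a$.

If $h=1$ and $L_B\subseteq T$, then $T=t$ is $\kappa_a$. Otherwise choose a label $\ell$: any label if $h=0$, and one in $L_B\setminus T$ if $h=1$. At contexts with this $h$ and this label, (R2) holds for no $p\in T$. So (R1) applies, for every $c$.

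The set $Q\supseteq T$ in (R1) has one member of each pair, and $T$ meets each pair. Thus $Q\cap L=T\cap L$. The assignments $a,b$ in (R1) are therefore the same for all $c$, which gives the second alternative.

(iv) EX1 holds, and EX2 holds by (i). EX4 holds because $\mathcal C_a$ contains contexts with either value of $h$.

If $\forall c\,\rho(a,b,c)$ for some $b$, then by (ii) the restriction to $[a]\cup[b]$ violates EX3. Conversely, a proper restriction of $\kappa_a$ is too small to be any $\kappa_{a'}$. If it is adequate, then (iii) yields $a',b$ with $\forall c\,\rho(a',b,c)$ and $[a']\subseteq T_a$. Hence $a'=a$. □

### 4.3 EXPLANATION

**Theorem 4.5** Explanation is $\Pi_{k+2}^P$-complete, and Explanation Existence is $\Sigma_{k+3}^P$-complete.

**Proof.** Membership is as in [3]. EX1 is in co-NP and EX4 is in NP. By Theorem 2.1, adequacy is in $\Pi_{k+1}^P$, so EX3 is in $\Pi_{k+2}^P$. Guessing $T=t$ adds one existential block.

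For hardness, take $\sigma\equiv\top$, so that $\mathcal C_a=D(U)$. With $a$ a dummy bit, Lemma 4.4(iv) reduces the $\Pi_{k+2}^P$-complete problem $\forall b\,\exists c\,\neg\rho$ to Explanation.

Now let $a$ be arbitrary, and let $T=t$ be an explanation with $T\subseteq X$. The variables in $L$ are constant, so EX4 gives $H\in T$. The second alternative of Lemma 4.4(iii) is impossible, because by (ii) the proper restriction to $T\cap L$ would be adequate. So $T=t$ is some $\kappa_a$. By (iv), an explanation exists iff
$$\exists a\,\forall b\,\exists c\,\neg\rho(a,b,c).$$
Since $\neg\rho$ is an arbitrary formula with $k$ alternating blocks beginning with $\forall$, this problem is $\Sigma_{k+3}^P$-complete. □

### 4.4 PARTIAL EXPLANATION AND EXPLANATORY POWER

Let $N_0$ be the total weight of the contexts in $\mathcal C$ with $X(u)=x$. Let $N_1$ be the weight of those among them at which $X$ causes. The ratio is $N_1/N_0$ when $N_0>0$. Both numbers are $\#\mathrm P^{\Sigma_k^P}$ functions of the input: guess $u$ and a nonnegative integer below $\omega(u)$, and test the condition.

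**Theorem 4.6** Partial Explanation is $\Pi_{k+2}^P$-complete, and $\alpha$-Partial Explanation is complete for $\Pi_{k+2}^P\wedge\mathrm{PP}^{\Sigma_k^P}$.

**Proof.** Membership in $\mathcal C^*$ is in $\Sigma_k^P$. Hence so are the condition $N_1>0$ and EX4 relative to $\mathcal C^*$. A restriction is inadequate for $\mathcal C^*$ iff some $u$ satisfies a $\Sigma_k^P$ condition and a $\Pi_k^P$ condition. This is in $\Sigma_{k+1}^P$. So EX3, and with it Partial Explanation, is in $\Pi_{k+2}^P$.

Write $\alpha=\alpha_1/\alpha_2$ with positive integers, and put $g=\alpha_2N_1-\alpha_1N_0$. A partial explanation is $\alpha$-partial iff $2g+1>0$. This is a $\mathrm{PP}^{\Sigma_k^P}$ condition.

For hardness, let $a$ be a dummy bit. By Lemma 4.4(i) and (iv), $\kappa_a$ is a partial explanation iff $\forall b\,\exists c\,\neg\rho$. For $\alpha=1-\varepsilon+\varepsilon\theta$, it is $\alpha$-partial iff
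$$\forall b\,\exists c\,\neg\rho(b,c)\qquad\text{and}\qquad\Pr_y[\sigma(y)]\ge\theta.$$
The formulas $\rho$ and $\sigma$ can be chosen independently, so (C1) completes the proof. □

**Theorem 4.7** Explanatory Power is $\mathrm{FP}^{\#\mathrm P[1]}$-complete.

**Proof.** Compute a polynomially bounded $s$ such that $N_0<2^s$. The function $2^sN_1+N_0$ is in $\#\mathrm P^{\Sigma_k^P}$. By (C3), one $\#\mathrm P$ query suffices to obtain it, and hence both $N_1$ and $N_0$.

For hardness, take $\rho\equiv\bot$, a dummy bit $a$, and a propositional formula $\sigma(y)$. By Lemma 4.4, $\kappa_a$ is a partial explanation, and its power determines the number of models of $\sigma$. □

**Theorem 4.8** $\alpha$-Partial Explanation Existence is $\mathrm{NP}^{\mathrm{PP}}$-complete.

**Proof.** Guess $T=t$. By Theorems 4.6 and 4.7 and (C3), it can be checked in $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$.

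For hardness, let $(\sigma,\theta)$ be an instance of (C2). Take $b$ empty, $\rho\equiv\bot$, and $\alpha=1-\varepsilon+\varepsilon\theta$.

Let $T=t$ be an $\alpha$-partial explanation with $T\subseteq X$. By EX4, $H\in T$ and $t$ is $0$ on $T\cap L$. Given $T=t$, each index has probability $\varepsilon$. Since $\alpha>1-\varepsilon$, for every index the set $T$ causes at some context with that index and with $h=t(H)$.

At ordinary contexts only (R2) is available. So $t(H)=1$, and $T$ meets every pair and lies in some $T_a$. Thus $T=t$ is $\kappa_a$. Finally, by Lemma 4.4(i) and (iv), $\kappa_a$ is $\alpha$-partial iff $\Pr_y[\sigma(a,y)]\ge\theta$. □

### 4.5 THE MODIFIED DEFINITION

**Theorem 4.9** Under the modified definition, the six problems are complete for the classes in the last column of Table 1.

**Proof.** We begin with membership. Suppose $T$ causes at $u$ with witness $(W,w,\bar t)$, and let $T\subseteq T'$. Set $T'$ to the values it takes under the intervention $\bar tw$, and hold $W\setminus T'$ at its actual values. All variables then take the same values as under $\bar tw$. So $T'$ also causes at $u$.

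It follows that, for any context set, adequacy is upward closed among the restrictions of $X=x$. Hence EX3 need only be tested for the $|X|$ restrictions that omit one variable. Each test is in $\Sigma_2^P$, relative to either $\mathcal C$ or $\mathcal C^*$.

As EX2 is in $\Pi_2^P$, Explanation is in $D_2^P$, and Explanation Existence is in $\Sigma_3^P$. Relative to $\mathcal C^*$, EX2 is automatic, so Partial Explanation is in $\Sigma_2^P$.

Choose $f\in\#\mathrm P^{\mathrm{NP}}$ that is positive exactly on partial explanations, and let $g$ be as in the proof of Theorem 4.6. The $\alpha$-partial explanations are characterized by $f\cdot(2g+1)>0$, which is a $\mathrm{PP}^{\mathrm{NP}}$ condition. The membership proofs of Theorems 4.7 and 4.8 apply unchanged.

For hardness, let $\rho_0(a,c)$ and $\rho_1(a,c)$ be $\Sigma_1$-formulas. Use the frame on $L_A\cup\{H\}$ with contexts $(h,c)$, all possible and equally likely. Lemma 4.3 gives a binary model in which $T$ causes at $(h,c)$ iff $T$ contains a whole pair, or contains some $[a]$ with $\rho_h(a,c)$.

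Define $\kappa_a$ as before, with $L_B=\emptyset$. Its set $\mathcal C^*$ consists of the contexts with $h=0$ or $\rho_1(a,c)$. So EX4 holds relative to $\mathcal C^*$ iff $\exists c\,\rho_1(a,c)$.

Assume this. A restriction that omits a member of $[a]$ causes nowhere, and is inadequate. The only other proper restriction is the one to $[a]$, which is adequate for $\mathcal C^*$ iff $\forall c\,\rho_0(a,c)$. Therefore:

- $\kappa_a$ is a partial explanation iff $\exists c\,\rho_1(a,c)$ and $\exists c\,\neg\rho_0(a,c)$. Its power is then $\Pr_c[\rho_1(a,c)]$.
- $\kappa_a$ is an explanation iff $\forall c\,\rho_1(a,c)$ and $\exists c\,\neg\rho_0(a,c)$.

Let $a$ be a dummy bit. The second statement gives $D_2^P$-hardness of Explanation. Taking $\rho_1\equiv\top$ gives $\Sigma_2^P$-hardness of Partial Explanation. Taking $\rho_0\equiv\bot$ gives hardness of $\alpha$-Partial Explanation by (C1), and of Explanatory Power by #SAT.

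Finally, let $a$ be arbitrary and $\rho_0\equiv\bot$. A partial explanation over $X$ contains $H$ by EX4. It contains no whole pair, since that pair would be an adequate proper restriction. It causes at some context in which it holds, so it is some $\kappa_a$. Every explanation is a partial explanation here. So an explanation exists iff $\exists a\,\forall c\,\rho_1$, and an $\alpha$-partial one exists iff some $a$ has $\Pr_c[\rho_1]\ge\alpha$. These problems are $\Sigma_3^P$-hard and, by (C2), $\mathrm{NP}^{\mathrm{PP}}$-hard. □

All the reductions above have the restrictions stated in Theorem 3.1, which is now proved.

### 4.6 FEW CONTEXTS

Under the original definition, every weak cause contains a singleton weak cause [2, 11]. We need a stronger statement.

**Lemma 4.10** Under the original definition:

(i) If $T$ causes at $u$, there is $p\in T$ such that every $T'$ with $p\in T'\subseteq T$ causes at $u$.

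(ii) An explanation relative to $\mathcal C$ has at most $|\mathcal C|$ variables.

**Proof.** (i) Let $t=T(u)$. Choose a witness $(W,w,\bar t)$ for which the set $\Delta$ of variables where $\bar t$ and $t$ differ is as small as possible. By AC2, $\Delta\ne\emptyset$. Fix $p\in\Delta$, and let $p\in T'\subseteq T$.

Let $t'$ agree with $t$ on $T'$ and with $\bar t$ on $T\setminus T'$. We claim that $\phi_{t'w\hat z}(u)$ for every reset $\hat Z\subseteq V\setminus(T\cup W)$. Otherwise $(W\cup\hat Z,w\hat z,t')$ would satisfy AC2(a) for $T$. It would also satisfy AC2(b), because the union of two resets is a reset. This witness has a smaller $\Delta$, a contradiction.

By the claim, we obtain a witness for $T'$ by adding $T\setminus T'$ to $W$, with its values from $\bar t$, and using $\bar t|T'$ as the alternative value.

(ii) Let $X=x$ be an explanation. For each $u\in\mathcal C$ choose one variable of $X$. If $X(u)\ne x$, choose one on which they differ. Otherwise choose $p$ as in (i). Let $T$ be the set of chosen variables. If $u\in\mathcal C$ and $T(u)=x|T$, then $X(u)=x$, and $T$ causes at $u$ by (i). So the restriction to $T$ is adequate, and EX3 gives $T=X$. □

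**Proof of Theorem 3.2.** (a) Ask in parallel whether $T$ causes at $u$, for all $u\in\mathcal C$ and all $T\subseteq X$ with $|T|\le q$. By Lemma 4.10 and EX4, every explanation has the form $T=T(u)$ for such $T$ and $u$. The answers let us check all these candidates in polynomial time.

For hardness, take $\Phi_1,\dots,\Phi_{2n}$ as in (C4). Use a frame with two contexts $h\in\{0,1\}$, variables $X_1,\dots,X_n$ of value $0$, and $H=h$. Let $R(h,p,Q)$ say that $p=X_j$ and $\Phi_{2j-h}$ is true, for some $j$. In the model of Lemma 4.1, $T$ causes at $h$ iff it contains such an $X_j$.

If $\Phi_{2j-1}$ is true and $\Phi_{2j}$ is false, then $X_j=0\wedge H=1$ is an explanation. Conversely, an explanation contains a conjunct $H=h$ and some $X_j$ with $\Phi_{2j-h}$ true. By EX3, $X_j=0$ is inadequate, so $\Phi_{2j-1}$ and $\Phi_{2j}$ have different truth values. Such a $j$ exists iff the number of true formulas is odd.

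(b) For listed contexts, adequacy is in $\Sigma_2^P$, and EX3 is therefore in $\Pi_2^P$. Guessing the explanation gives membership in $\Sigma_3^P$.

For hardness, let $\rho(a)$ be a $\Sigma_2$-formula. Use the frame on $L_A\cup\{H\}$ with two contexts $h\in\{0,1\}$. By Lemma 4.2, we can make the causing subsets of $X$ exactly the following:

- at $h=0$, all sets $[a]$;
- at $h=1$, all sets $[a]\cup\{H\}$, and the sets $[a]$ with $\rho(a)$.

An explanation contains $H$, so it is some $\kappa_a$. The only proper restriction of $\kappa_a$ that can be adequate is the one to $[a]$, and it is adequate iff $\rho(a)$. Thus an explanation exists iff $\exists a\,\neg\rho(a)$, a $\Sigma_3^P$-complete problem. □

## 5 RELATED WORK AND CONCLUSION

The closest work is that of Eiter and Lukasiewicz [3, 4]. From it we take the problems, the encoding of assignments by pairs with one context per pair, and the use of EX4 against EX3. Their reduction for weak causes [2] uses an extra value to keep variables out of $W$, so that resets act as a universal quantifier. Lemma 4.1 extends this device to every gate of a circuit. Aleksandrowicz et al. [1] proved that weak causality under the updated definition is $\Sigma_2^P$-complete for binary models, and Lemma 4.2 follows their use of released variables and two-variable encodings. What our lemmas add is simultaneous control over all subsets of $X$ in all contexts.

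Tractable cases of explanation are studied in [5]. The class $\mathrm{NP}^{\mathrm{PP}}$ also describes MAP inference in Bayesian networks [14] and small probabilistically sufficient feature sets [19]. Those notions involve neither weak causes nor EX3 and EX4.

Theorem 3.1 classifies all six problems of [3] over succinct context sets. Our bounded in-degree result concerns only the general case of the original definition; the other columns use variables with many parents. We have not treated the different definition of explanation in Halpern's book [8].

## A APPENDIX: PROOFS FOR SECTION 4.1

Fix $u$ and $T\subseteq X$, and put $t=T(u)$. A variable $X_i$ is *flipped* if its value differs from $f_i(u)$. A *control* is a binary endogenous variable whose function is the constant $0$.

Given a witness $(W,w,\bar t)$, *world (a)* is the solution under the intervention $\bar tw$, and *world (b)* is the solution under $tw$. We write $Z^a$ and $Z^b$ for the values of $Z$ in them. Under the original and updated definitions, $Y^a=0$ and $Y^b=1$, so $Y\notin W$. Every control has the same value in both worlds.

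### A.1 THE ORIGINAL DEFINITION

In both constructions $F_{X_i}=f_i$. The controls are a switch $S$, variables $I_1,\dots,I_n$, and variables holding the bits of $Q$ and of $d$. We say that $I$ *selects* $X_i$ if $I_i=1$ and all other $I_j$ are $0$.

Variables in $X\setminus T$ agree in worlds (a) and (b), and those in $T$ are unflipped in (b). Hence:
$$\text{every variable flipped in world (b) is flipped in world (a).}\tag{2}$$

Given $p\in T\subseteq Q$ and $d$, the *standard witness* is defined as follows. The set $W$ consists of the controls and $X\setminus Q$. The assignment $w$ sets $S=1$, makes $I$ select $p$, stores $Q$ and $d$, and flips $X\setminus Q$. The assignment $\bar t$ flips $p$ only.

**Proof of Lemma 4.1 for $k=1$.** Let $R=\exists d\,\psi$. Put $Y=1$ iff either $S=0$ or all of the following hold: $I$ selects some $p$; this $p$ is unflipped; all of $X\setminus Q$ is flipped; and $\psi(u,p,Q,d)$.

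If the right side of (1) holds, the standard witness satisfies AC2. Resets have no effect on $Q\setminus T$, and resetting $Y$ gives $Y=1$.

Conversely, take any witness. World (a) shows that $S=1$, so all four conditions hold in world (b). As $T$ is unflipped there, $T\subseteq Q$. By (2), the only condition that can fail in world (a) is that $p$ is unflipped. So $p$ differs between the two worlds, and $p\in T$. □

**Proof of Lemma 4.1 for $k=2$.** Let $R=\exists d\,\forall e\,\psi$, where every bit $e_j$ occurs in $\psi$.

*The model.* Add binary variables $G_1,\dots,G_n$ with
$$G_i=G_{i-1}\vee(I_i\wedge X_i\text{ is flipped}),$$
where $G_0$ stands for $0$. Put $G=G_n$.

For each $e_j$ add a variable $E_j$ with values $0,1,\bot$, where $\bot$ is now a third symbol. Its function gives $0$ if $S=0$, gives $1$ if $S=1$ and $G=0$, and gives $\bot$ if $S=G=1$.

Take a circuit $\Gamma$ of fan-in at most two for the condition
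$$\big(I\text{ selects some }p\text{ and }\psi(u,p,Q,d,E)\big)\ \wedge\ \bigwedge_{i}\big(X_i\in Q\ \vee\ X_i\text{ is flipped}\big).$$
The value of $X_i$ is read only by one *flip gate*, which compares it with $f_i(u)$. Every gate downstream of a flip gate is an AND or an OR. Every gate and every $E_j$ has a path to the output gate $O$.

Each gate becomes a variable with values $0,1,*,\bot$. Call the gates and the $E_j$ *guarded*. A gate reads $S$, $G$ and its inputs in $\Gamma$, as follows.

- If $S=0$, its value is $*$.
- If $S=1$ and $G=1$, its value is $\bot$ when all its guarded inputs are $\bot$ (in particular when it has none). Otherwise it is $*$.
- If $S=1$ and $G=0$, its value is $\bot$ when some input is $\bot$. Failing that, it is $*$ when some input is $*$. Otherwise it is the Boolean value of the gate.

Finally, $Y=1$ iff $O\in\{1,*\}$.

Each variable has at most four values and four parents. Without intervention, all $G_i$ and $E_j$ are $0$, all gates are $*$, and $Y=1$.

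*Sufficiency.* Let $p\in T\subseteq Q$ and $\forall e\,\psi(u,p,Q,d,e)$. Take the standard witness. In world (a) we have $G=1$, so all guarded variables are $\bot$ and $Y=0$.

Now consider $tw$ together with any reset. The flipped variables are exactly $X\setminus Q$, all $G_i$ are $0$, and $E$ is a Boolean vector. By induction, each gate has either the value $*$ or its correct Boolean value in $\Gamma$. The correct output is $1$, so $Y=1$.

*Necessity.* Take any witness. Then $O^a\in\{0,\bot\}$ and $O^b\in\{1,*\}$. So $O\notin W$ and $S=1$. By (2) and the monotonicity of the $G_i$, we have $G^b\le G^a$, whichever of the $G_i$ lie in $W$.

Suppose $G^a=G^b=1$. Then the functions of the guarded variables ignore $X$, so $O^a=O^b$. This is a contradiction.

Suppose $G^a=G^b=0$. Then the $E_j$ agree in both worlds. We show by induction that every gate $Z$ has
$$Z^b=Z^a\qquad\text{or}\qquad(Z^b,Z^a)=(0,1).$$
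This is clear for gates in $W$ and for gates whose inputs agree. For flip gates it follows from (2). Any remaining gate is an AND or an OR. By induction, its inputs have $*$ and $\bot$ in the same positions in both worlds, and its Boolean inputs can only increase from (b) to (a). So the statement holds for it too. For $Z=O$ it is a contradiction.

Hence $G^a=1$ and $G^b=0$. We next show, working backwards from $O$, that every guarded $Z$ has
$$Z^a=\bot\qquad\text{and}\qquad Z^b\ne\bot.$$
Since $O\notin W$ and $G^a=1$, we have $O^a\in\{\bot,*\}$, so the statement holds for $O$. A gate for which it holds is not in $W$, and so obeys its function in both worlds. All its guarded inputs are therefore $\bot$ in (a), and none is $\bot$ in (b). This proves the statement. In particular, no guarded variable lies in $W$.

Given any $e$, start from world (b) and reset $\{E_j\mid e_j=0\}$. Then $E=e$, and all gates compute their Boolean values. By AC2(b), $\Gamma$ outputs $1$. So $I$ selects some $p$, we have $\psi(u,p,Q,d,e)$ for every $e$, and $X\setminus Q$ is flipped. The last fact gives $T\subseteq Q$.

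If $p\notin T$, then all $G_i$ would agree in worlds (a) and (b), because $I$ selects $p$. Since $G^a\ne G^b$, we conclude that $p\in T$. □

### A.2 THE UPDATED DEFINITION

**Proof of Lemma 4.2.** Let $R=\exists d\,\forall e\,\psi(u,T,d,e)$. The controls are a switch $S$, a variable $E_j$ for each $e_j$, and two variables for each bit of $(Q,d)$. Let $F_{X_i}=f_i(u)\oplus S$.

Call a world *armed* if $S=1$ and exactly one of the two controls of each bit is $1$. An armed world thus encodes a set $Q\subseteq X$ and an assignment $d$. Let $A$ be the set of unflipped variables of $X$. Put $Y=0$ iff the world is armed and one of the following holds:

1. $A\not\subseteq Q$;
2. $A\subsetneq Q$ and all $E_j$ are $1$;
3. $A=Q$ and $\neg\psi(u,Q,d,E)$.

Without intervention $S=0$, so $X_i=f_i(u)$ and $Y=1$.

*Sufficiency.* Let $T\ne\emptyset$ and $\forall e\,\psi(u,T,d,e)$. Let $W$ consist of the controls and $X\setminus T$. Let $w$ arm the world with $(T,d)$, set all $E_j$ to $1$, and flip $X\setminus T$. Let $\bar t$ flip all of $T$. In world (a) we have $A=\emptyset$, so $Y=0$ by condition 2.

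Now keep $T=t$ and release any part of $W$. If $S$ or an encoding control of value $1$ is released, the world is not armed, and $Y=1$. Otherwise it is armed with $(T,d)$. The variables of $X\setminus T$ are then flipped whether released or not, because $S=1$. So $A=T$, and $Y=1$ for every value of $E$. Only $Y$ can be reset, and its actual value is $1$.

*Necessity.* Take any witness. World (a) is armed, so world (b) is armed with the same $(Q,d)$. The two worlds agree on $E$ and on $X\setminus T$, and hence $A^a\subseteq A^b$. As $Y^a\ne Y^b$, this inclusion is strict, so $T\ne\emptyset$.

Condition 1 fails in world (b), so $A^a\subsetneq A^b\subseteq Q$. Therefore condition 2 holds in world (a). So all $E_j$ lie in $W$ and have the value $1$.

Keep $T=t$ and release $X\cap W$. Now $A=T$, and $Y=1$ by AC2(b). Conditions 1 and 2 both fail, so $T=Q$. Given any $e$, release also $\{E_j\mid e_j=0\}$. Condition 3 must fail, so $\psi(u,T,d,e)$ holds. □

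### A.3 THE MODIFIED DEFINITION

**Proof of Lemma 4.3.** Let $R=\exists d\,\psi(u,Q,d)$ and $F_{X_i}=f_i$. For each bit $d_j$ add a binary variable $K_j$, which is $1$ iff some variable of $X$ is flipped. Put $Y=0$ iff the set $Q$ of flipped variables is nonempty and $\psi(u,Q,K)$.

Suppose $\emptyset\ne Q\subseteq T$ and $\psi(u,Q,d)$. Flip $Q$, and hold $\{K_j\mid d_j=0\}$ at the actual value $0$. Then $K=d$ and $Y=0$.

Conversely, a witness holds $W$ at actual values. So $Y\notin W$, and only variables of $T$ can be flipped. Thus $Y=0$ yields a nonempty $Q\subseteq T$ with $R(u,Q)$. □
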